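# A ONE-SIDED PROOF OF THE TRAINING-STAGE BOUND FOR BUDGET-FIRST CONFORMAL ROBUSTNESS CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget-First Conformal Robustness Control (BCRC) learns a decision rule that respects a hard budget on every input. Its main theorem bounds the failure risk of the learned rule by the mean budget-induced level, an empirical residual, and a deviation term. The existing proof uses two-sided uniform convergence and must separately count the training points near the failure boundary. This note removes both steps. After the failure threshold is shifted at the points of a finite cover, the theorem follows from one concentration event and one chain of four inequalities. The proof is self-contained, needs no additional assumption, and gives smaller constants in both the continuous and discrete settings.

## 1 INTRODUCTION

A deployed decision system may face a limit that applies to each output, such as a maximum shortlist length or a cap on certified loss. BCRC (Anonymous, 2026) meets such a limit by deploying the largest affordable member of a nested family of sets. The family is learned from data, so the training failures of the resulting rule may understate its population risk. Theorem 3.1 of that paper controls this effect. With probability at least $1-\delta$,

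$$\mathbb P\big(E_{\hat\theta}(X,Y)=1\big)\le \mathbb E[\bar\alpha_{\hat\theta}(X)]+\Delta_n+\xi_n(\hat\theta). \tag{1}$$

Here $E_{\hat\theta}$ indicates failure, $\bar\alpha_{\hat\theta}$ is the level selected by the budget, $\xi_n$ is an empirical residual, and $\Delta_n$ is an explicit deviation term.

The obstacle is that the failure indicator is discontinuous in the parameter. Rounding a parameter to a finite cover can therefore change which observations fail. The original proof confines these changes to a band around the failure boundary. It then bounds the population mass of the band, and uses a further concentration argument to bound its empirical mass.

Inequality (1) is one-sided, so rounding is harmless on the sample as long as it creates no new failures. We arrange this by raising the failure threshold slightly at each cover point. The comparison on the sample becomes deterministic, and the empirical mass of the band never has to be estimated.

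## 2 Related Work

**Guarantees for learned robust decisions.** Kiyani et al. (2025) connect prediction sets to risk-averse decisions, and Hu et al. (2026) give robustness and optimality guarantees at a prescribed risk level. Chen et al. (2026) and Bao et al. (2026) analyze learned polyhedral sets and learned safe feasible sets, respectively. Bound (1), in which the level depends on the input and the parameter, is due to Anonymous (2026). The proof through Lemma E.6 of that paper is the only earlier proof of (1) known to us.

**Margins and shifted thresholds.** Absorbing a covering error into a threshold is an established idea. It appears in margin bounds for classifiers (Bartlett, 1998; see also Koltchinskii & Panchenko, 2002). The closest precedent is the analysis of Lipschitz chance constraints by Luedtke & Ahmed (2008), extended by Peña-Ordieres et al. (2020). In the usual form of these bounds, a margin is imposed on the sample. The residual in (1) has no margin, so we place the whole shift on the population side.

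**Bracketing and concentration.** Our shifted functions are lower brackets in the sense of Blum (1955) and DeHardt (1971). The argument is an explicit, one-sided instance of their method and needs neither upper brackets nor a bracketing theorem. The only probabilistic tool is the inequality of Hoeffding (1963), whose standard proof (Boucheron et al., 2013) is included.

## 3 The Deployment Bound under a Hard Budget

### 3.1 Problem Setup

**Budget-induced rule.** Let $(X,Y)\sim P$, with $Y\in\mathcal Y(X)$, and fix a budget. Each parameter $\theta$ in a nonempty set $\Theta$ specifies a nested family of candidate sets. On input $x$, BCRC deploys the largest member within budget and records its level $\bar\alpha_\theta(x)\in[0,1]$. If no member is affordable, it deploys a fallback and records level $1$.

**Deployment failure.** Let $E_\theta(x,y)\in\{0,1\}$ indicate failure of this rule. In the discrete setting, failure means that the shortlist has no acceptable candidate. In the continuous setting, the rule produces a decision $z_\theta(x)$ and a certificate $r_\theta(x)$ for a loss $\phi$, and

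$$E_\theta=\mathbf 1\{V_\theta>0\},\qquad V_\theta(x,y):=\phi(y,z_\theta(x))-r_\theta(x).$$

For each $\theta$, these functions are measurable.

**Empirical residual.** The training points $(x_i,y_i)$, $1\le i\le n$, are i.i.d. from $P$. Write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_i f(x_i,y_i)$. The constraint gap and its residual are

$$g_\theta:=E_\theta-\bar\alpha_\theta\in[-1,1],\qquad \xi_n(\theta):=\max\{P_ng_\theta,0\}.$$

The probability and expectation in (1) refer to a fresh observation, with $\hat\theta$ held fixed.

### 3.2 Training-Stage Generalization

Fix $\delta\in(0,1)$. In the continuous setting, also fix $\varepsilon>0$ and let $N$ be the $\varepsilon$-covering number of $\Theta$. In the discrete setting, let $N$ be the number of distinct functions $g_\theta$. The deviation term of Anonymous (2026) is

$$\Delta_n=\begin{cases}3\sqrt{\dfrac{\log(8N/\delta)}{2n}}+2L_\alpha\varepsilon+4\rho_0L_V\varepsilon,&\text{continuous},\\[3mm] 2\sqrt{\dfrac{\log(4N/\delta)}{2n}},&\text{discrete}.\end{cases}$$

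The Lipschitz constants $L_\alpha,L_V$ and the density bound $\rho_0$ are specified in Appendix B.1. We obtain the termwise smaller quantity

$$\Delta_n'=\begin{cases}2\sqrt{\dfrac{\log(N/\delta)}{2n}}+2L_\alpha\varepsilon+2\rho_0L_V\varepsilon,&\text{continuous},\\[3mm] 2\sqrt{\dfrac{\log(N/\delta)}{2n}},&\text{discrete}.\end{cases}$$

**Theorem 3.1 (One-sided deployment bound).** *Suppose Assumptions B.1–B.3 hold in the continuous setting, or Assumption B.4 holds in the discrete setting. With probability at least $1-\delta$,*

$$Pg_\theta\le P_ng_\theta+\Delta_n'\qquad\text{for all }\theta\in\Theta. \tag{2}$$

*In particular, (1) holds for every measurable training output $\hat\theta\in\Theta$, even with $\Delta_n'$ in place of $\Delta_n$.*

The proof is in Appendix B.3. Table 1 compares it with the original argument.

Table 1: Ingredients of the two proofs in the continuous setting. The original lemma also controls a third family, which is omitted here because (1) does not need it.

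| Ingredient | Anonymous (2026) | This note |
|---|---|---|
| Families requiring concentration | Gaps and boundary bands | Shifted gaps only |
| Deviation of the gaps | Two-sided | One-sided |
| Effect of rounding on the sample | Bounded through a random band count | Pointwise inequality |
| Empirical mass of a band | Estimated | Never appears |
| Measurability of suprema | Separability or outer probability | No supremum is taken |

**Remark 3.2 (Role of the density).** The density bound is used once, to show that $P\{0<V_\theta\le2L_V\varepsilon\}\le2\rho_0L_V\varepsilon$. Without any density assumption, the same proof gives (2) with this probability in place of $2\rho_0L_V\varepsilon$. Thus only the selected parameter, and only one side of its failure boundary, contribute to that term.

## 4 Post-Hoc Certification

Anonymous (2026) also certifies the trained rule on fresh data, in Proposition 4.1 of that paper. This is a direct use of Hoeffding's inequality, there as here, and we record it for completeness.

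**Proposition 4.1 (Held-out certificate).** *Let $(X_i,Y_i)$, $1\le i\le m$, be i.i.d. from $P$ and independent of the trained rule. With probability at least $1-\delta$,*

$$PE_{\hat\theta}\le\frac1m\sum_{i=1}^mE_{\hat\theta}(X_i,Y_i)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

## 5 Conclusion

The BCRC training-stage bound follows from one-sided concentration of $N$ fixed functions. These are the constraint gaps in the discrete setting, and the shifted gaps at the cover points in the continuous setting. Appendix B.4 also recovers the paper's target-optimality theorem, so neither of its training guarantees needs the two-sided uniform deviation lemma.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model.

## REFERENCES

Anonymous. Budget-first conformal robustness control under hard deployment budgets. Submission to ICLR 2027, 2026.

Yajie Bao, Yinjie Min, Haojie Ren, and Changliang Zou. Conformalized safe feasible sets in uncertain decision systems. *arXiv:2609.24496*, 2026.

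Peter L. Bartlett. The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

Julius R. Blum. On the convergence of empiric distribution functions. *Annals of Mathematical Statistics*, 26(3):527–529, 1955.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Shuyi Chen, Wenbin Zhou, and Shixiang Zhu. Learning polyhedral conformal sets for robust optimization. *arXiv:2605.08506*, 2026.

John DeHardt. Generalizations of the Glivenko–Cantelli theorem. *Annals of Mathematical Statistics*, 42(6):2050–2055, 1971.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

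Yang Hu, Jieren Tan, Changliang Zou, Yajie Bao, and Haojie Ren. Conformal robustness control: A new strategy for robust decision. In *International Conference on Learning Representations*, 2026.

Shayan Kiyani, George J. Pappas, Aaron Roth, and Hamed Hassani. Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. In *International Conference on Machine Learning*, 2025.

Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

James Luedtke and Shabbir Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2):674–699, 2008.

Alejandra Peña-Ordieres, James R. Luedtke, and Andreas Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, 30(3):2221–2250, 2020.

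## A Limitations

The contribution is a shorter proof with better constants, built from the classical ideas credited in Section 2. Theorem 3.1 keeps the restrictions of the original result. A discontinuous switch to the fallback can violate the Lipschitz assumption, and a continuously parameterized ranker generally induces infinitely many gap functions.

## B Proofs for Training-Stage Generalization

### B.1 Regularity assumptions

The first three conditions are Assumptions E.2–E.4 of Anonymous (2026) and concern the continuous setting. The fourth is part of that paper's Assumption E.5 and concerns the discrete setting.

**Assumption B.1 (Lipschitz dependence).** *There are constants $L_\alpha,L_V>0$ and a measurable set $\mathcal X_0$ containing $X$ almost surely such that*

$$|\bar\alpha_\theta(x)-\bar\alpha_{\theta'}(x)|\le L_\alpha\|\theta-\theta'\|_\infty,\qquad |V_\theta(x,y)-V_{\theta'}(x,y)|\le L_V\|\theta-\theta'\|_\infty$$

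*whenever $x\in\mathcal X_0$, $y\in\mathcal Y(x)$, and $\theta,\theta'\in\Theta$.*

**Assumption B.2 (Bounded density).** *Each $V_\theta(X,Y)$ has a Lebesgue density bounded by the same constant $\rho_0$.*

**Assumption B.3 (Finite cover).** *Some finite set $\Theta_\varepsilon\subseteq\Theta$ contains a point within $\|\cdot\|_\infty$-distance $\varepsilon$ of every $\theta\in\Theta$. We fix one of minimum size $N$.*

**Assumption B.4 (Finite gap class).** *The class $\{g_\theta:\theta\in\Theta\}$ has $N<\infty$ elements.*

### B.2 A deviation bound for finitely many functions

**Lemma B.5 (Hoeffding).** *Fix at most $N$ measurable functions, each taking values in an interval of length $2$, and put $t=\sqrt{2\log(N/\delta)/n}$. With probability at least $1-\delta$, every one of these functions $h$ satisfies $Ph\le P_nh+t$.*

*Proof.* Adding a constant to $h$ does not change $Ph-P_nh$, so assume $|h|\le1$. The function $\psi(\lambda)=\log Pe^{\lambda(Ph-h)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $h$ under the law proportional to $e^{-\lambda h}\,dP$, and is therefore at most $1$. Hence $\psi(t)\le t^2/2$. Independence and Markov's inequality give

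$$\mathbb P(Ph-P_nh>t)\le e^{n\psi(t)-nt^2}\le e^{-nt^2/2}=\delta/N.$$

Summing over the functions proves the lemma. □

### B.3 Proof of Theorem 3.1

*Proof.* Let $t=\sqrt{2\log(N/\delta)/n}$, the square-root term in $\Delta_n'$.

**Discrete setting.** Lemma B.5, applied to the $N$ functions $g_\theta$, is (2).

**Continuous setting.** For $s\ge0$, define the shifted gap

$$g_\theta^{s}:=\mathbf 1\{V_\theta>L_Vs\}-\bar\alpha_\theta-L_\alpha s.$$

It takes values in an interval of length $2$, and $g^0_\theta=g_\theta$. For inputs in $\mathcal X_0$,

$$\|\theta-\theta'\|_\infty\le\varepsilon\quad\Longrightarrow\quad g_\theta^{s+\varepsilon}\le g_{\theta'}^{s}. \tag{3}$$

Indeed, by Assumption B.1, $V_\theta>L_V(s+\varepsilon)$ implies $V_{\theta'}>L_Vs$, and $\bar\alpha_\theta+L_\alpha\varepsilon\ge\bar\alpha_{\theta'}$.

Apply Lemma B.5 to $\{g^\varepsilon_{\theta'}:\theta'\in\Theta_\varepsilon\}$. With probability at least $1-\delta$, its conclusion holds and all $x_i$ lie in $\mathcal X_0$. On this event, take any $\theta\in\Theta$ and a cover point $\theta'$ within distance $\varepsilon$. Then

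$$Pg_\theta-2(L_\alpha+\rho_0L_V)\varepsilon\;\le\;Pg_\theta^{2\varepsilon}\;\le\;Pg_{\theta'}^{\varepsilon}\;\le\;P_ng_{\theta'}^{\varepsilon}+t\;\le\;P_ng_\theta+t.$$

The first inequality follows from Assumption B.2, because

$$g_\theta-g_\theta^{2\varepsilon}=\mathbf 1\{0<V_\theta\le2L_V\varepsilon\}+2L_\alpha\varepsilon.$$

The second is (3) with $s=\varepsilon$. The third is Lemma B.5. The fourth is (3) with $s=0$ and the two parameters exchanged. This proves (2).

In either setting, (2) holds for all parameters at once, and hence for $\hat\theta$. Since $P_ng_{\hat\theta}\le\xi_n(\hat\theta)$ and $\Delta_n'\le\Delta_n$, inequality (1) follows. □

### B.4 Target optimality of an exact optimizer

This subsection is not needed for Theorem 3.1. It recovers Theorem E.1 of Anonymous (2026), the other result derived there from two-sided uniform convergence.

In the continuous setting, let $\mathcal A=\{\bar\alpha_{\theta'}:\theta'\in\Theta_\varepsilon\}$, $M=N$, and $\eta=L_\alpha\varepsilon$. In the discrete setting, let $\mathcal A=\{\bar\alpha_\theta:\theta\in\Theta\}$ and $\eta=0$, and assume, as that paper does, that $M=|\mathcal A|$ is finite. Put $\gamma=\sqrt{\log(4M/\delta)/(2n)}$.

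**Proposition B.6 (Target optimality).** *Under these conditions and those of Theorem 3.1, fix a nonrandom $\theta^\star$ with $Pg_{\theta^\star}\le-\Delta_n$. Let $\hat\theta$ be a measurable minimizer of $P_n\bar\alpha_\theta$ subject to $P_ng_\theta\le0$. With probability at least $1-\delta$,*

$$P\bar\alpha_{\hat\theta}-P\bar\alpha_{\theta^\star}\le2(\gamma+\eta).$$

The original bound is $2\Gamma_n$, where $\Gamma_n=\sqrt{\log(8N/\delta)/(2n)}+2L_\alpha\varepsilon$ in the continuous setting and $\Gamma_n=\gamma$ in the discrete setting. In both cases $\gamma+\eta\le\Gamma_n$.

*Proof.* Apply Lemma B.5 twice, each time with failure probability $\delta/2$. For the single function $-g_{\theta^\star}$, it gives

$$P_ng_{\theta^\star}\le-\Delta_n+\sqrt{2\log(2/\delta)/n}\le0.$$

Thus $\theta^\star$ is empirically feasible, and $P_n\bar\alpha_{\hat\theta}\le P_n\bar\alpha_{\theta^\star}$.

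The family $\{2a:a\in\mathcal A\}\cup\{-2\bar\alpha_{\theta^\star}\}$ has at most $2M$ members. For it, the lemma gives $Pa\le P_na+\gamma$ for all $a\in\mathcal A$, and $P_n\bar\alpha_{\theta^\star}\le P\bar\alpha_{\theta^\star}+\gamma$.

Choose $a\in\mathcal A$ with $|a-\bar\alpha_{\hat\theta}|\le\eta$. In the continuous setting this holds on $\mathcal X_0$, which almost surely contains all $x_i$. Then

$$P\bar\alpha_{\hat\theta}\le Pa+\eta\le P_na+\gamma+\eta\le P_n\bar\alpha_{\hat\theta}+\gamma+2\eta\le P\bar\alpha_{\theta^\star}+2\gamma+2\eta.\qquad\square$$

## C Proof for Post-Hoc Certification

*Proof of Proposition 4.1.* Condition on the trained rule. Apply Lemma B.5 to the certification sample and the single function $2E_{\hat\theta}$, and divide by $2$. The conditional failure probability is at most $\delta$, so the unconditional one is too. □
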